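# From the Morris-Lecar neuron to a generalized linear model: the firing hazard for weak noise and weak input

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the hazard rate of spike onset for a stochastic conductance-based neuron receiving a time-dependent input of arbitrary shape. The neuron is a possibly degenerate diffusion which leaves a stable rest point by way of a hyperbolic threshold orbit, and is linearly controllable at both. The bistable Morris-Lecar model with channel noise is an example. The noise level $\sigma$ tends to zero, and the input is bounded by a positive power of $\sigma$. After a transient, and with relative error tending to zero, the hazard is an integral of exponentials of polynomial filters of the input. If the cheapest firing path is unique and nondegenerate and the input is $o(\sigma)$, it is the hazard of a generalized linear model with exponential link. A bistable analytic neuron in the plane either has finitely many cheapest paths, or embeds a leaky integrate-and-fire model all the way to threshold. An arbitrarily small smooth change of the noise coefficient produces the generalized linear case.

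## 1. Introduction

A common description of a neuron filters the stimulus $I$ linearly and lets firing occur at the rate

$$\lambda(t)=\kappa\exp\Big(\int k(s)I(t+s)\,ds\Big).\tag{1.1}$$

This is the stimulus part of the generalized linear model (GLM) of spike trains [21], also known as an escape noise or soft threshold model [11]. It is usually fitted to data. Approximate escape rates for integrate-and-fire diffusions are given in [17, 18].

Ditlevsen and Greenwood [9] looked for a simple model of this kind inside a biophysical one. They approximated the stochastic Morris-Lecar (ML) neuron near rest by a radial Ornstein-Uhlenbeck (OU) process, which is a leaky integrate-and-fire (LIF) model. To this they attached a logistic or exponential firing rule, estimated from simulations at constant input. The FitzHugh-Nagumo neuron was treated similarly in [22]. An approximation near rest does not determine the firing rule, and our aim is to derive that rule from the equations.

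In Section 6 we obtain the hazard of spike onset, with its constant, under the assumptions of Section 2. The noise $\sigma$ tends to zero, and the input is any continuous function bounded by a fixed positive power of $\sigma$. Thus the input may be much larger than the noise, and need not be periodic or slow. The result holds at all times after $\sigma^{-6}$, and in time bins of any length much greater than $\sigma^2$. It has the form (1.1) when the input is $o(\sigma)$ and there is a single nondegenerate cheapest firing path. In Section 7 we show, for a single path and under a crossing condition, that the delay from onset to spike has a law which asymptotically does not depend on the input. In Section 8 we characterize the planar neurons for which the LIF description extends to the threshold.

Informally, the picture is as follows. A weakly noisy neuron fires by tracing one of the paths that need the least help from the noise. An input changes the amount of help needed, to first order by a linear functional. Probability is exponential in this amount, which gives (1.1). A radial LIF has a whole circle of equally cheap paths, and its firing rule ignores the phase of the subthreshold oscillation. This situation turns out to be exceptional.

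The linear functional is the logarithmic susceptibility of Smelyanskiy, Dykman and coauthors [20]; see [23] for degenerate noise. Prefactors under periodic forcing were derived formally in [13, 19]. The closest rigorous results we know are by Berglund and Gentz [4] and Berglund [3]. The first describes passage through an unstable cycle for elliptic planar diffusions, with the rate known to exponential order. The second gives the sharp mean transition time under exponentially slow periodic forcing. Without input, Nectoux [16] proved the saddle point formula of [5] when the quasipotential is globally smooth.

We borrow several ideas: the error function at a characteristic boundary [15], the Gaussian variable that decides the passage [2, 6], regularity along optimal paths [7], and the transport of asymptotics along them [10]. That smooth quasipotentials are exceptional was argued by Graham and Tél [12].

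## 2. The Morris-Lecar model with input

With an added current $I(t)$, the model of [9] is

$$dV_t=\big(f(V_t,W_t)+I(t)/C_m\big)dt,\qquad dW_t=g(V_t,W_t)\,dt+\sigma h(V_t,W_t)\,dB_t,$$

where

$$C_mf=I_0-g_{Ca}m_\infty(v)(v-V_{Ca})-g_Kw(v-V_K)-g_L(v-V_L),$$

$$g=\alpha(v)(1-w)-\beta(v)w,\qquad h^2=\frac{2\alpha\beta}{\alpha+\beta}\,w(1-w).$$

The functions $m_\infty,\alpha,\beta$ are positive and analytic, and $\sigma^{-2}$ is proportional to the number of channels.

We call the model *bistable* if it has the following phase portrait. A linearly stable point $x_0$ is surrounded by a hyperbolic unstable cycle $\Gamma\subset\{v<0\}$. Orbits inside $\Gamma$ converge to $x_0$, and orbits outside converge to a stable cycle which reaches $v>0$. This portrait is found numerically in [9] at $I_0=90$, and we take it as a hypothesis.

### 2.1. The general setting

We work in any dimension $d$, with

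$$dX_t=\big(b(X_t)+I(t)\,\mathbf e(X_t)\big)dt+\sigma G(X_t)\,dB_t,\qquad X_0=x_0 .$$

The coefficients are smooth near the closure of a bounded open set $D$, and are extended with compact support. Put $a=GG^T$. The *firing time* $T$ is the exit time from $D$.

A *path* is a solution of $\dot x=b(x)+G(x)u$, and its *cost* is $\frac12\int|u|^2dt$. Let $S(x)$ be the infimum of the costs of paths from $x$ to $\partial D$, and let $H=S(x_0)$. We assume the following.

**(A1)** $D$ contains a linearly stable equilibrium $x_0$ of $b$, and a hyperbolic equilibrium or periodic orbit $\Gamma$ with one unstable direction and two unstable branches. Orbits on one branch stay in $D$ and converge to $x_0$. Those on the other leave $\bar D$. Every forward orbit contained in $\bar D$ converges to $x_0$ or to $\Gamma$.

**(A2)** The linearized control system is controllable at $x_0$ and along $\Gamma$. That is, no nonzero solution of $\dot\pi=-Db^T\pi$ there has $G^T\pi=0$ on a half-line.

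**(A3)** $H<\infty$. For each neighborhood of $\Gamma$, the infimum of the costs of paths from $x_0$ to $\partial D$ which avoid it exceeds $H$.

For the bistable ML, take a rectangle containing the stable cycle, with closure in $\{v>V_K,\ 0<w<1\}$, and let $D$ be its part in $\{v<0\}$. Then (A1) holds. If $G^T\pi\equiv0$, then $\pi_2\equiv0$, and the equation for $\pi_2$ gives $\pi_1\equiv0$ because $f_w\ne0$. This is (A2). A fast, nearly vertical path reaches $\partial D$ at finite cost, and every path from $x_0$ to $\partial D$ meets $\Gamma$. This is (A3).

Throughout, $\varepsilon=\sigma^2$ and $t_\sigma=\sigma^{-6}$. We fix $n\ge1$ and $\delta=\delta(\sigma)>0$, and consider continuous inputs on $\mathbb R$ with

$$\sup|I|\le\delta,\qquad \delta^{n+1}=o(\sigma^2).\tag{2.1}$$

All estimates are uniform in such inputs and in the starting time. Positive constants $c,C$ may change from line to line. *Exponentially small* means $O(e^{-c/\varepsilon})$, and *negligible* means $O(e^{-c/\varepsilon^2})$. The generator is $\mathcal L_t=(b+I\mathbf e)\cdot\nabla+\frac\varepsilon2a:\nabla^2$, and $y_\pm$ are the positive and negative parts of $y$.

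## 3. The dynamics near rest and near threshold

Let $\mathcal H(x,p)=b\cdot p+\frac12|G^Tp|^2$. If $\mathcal H(x,\nabla E)=0$, then along any path

$$\dot E=\tfrac12|u|^2-\tfrac12|u-G^T\nabla E|^2.\tag{3.1}$$

So the cost is at least the increase of $E$, with equality on orbits of $b+a\nabla E$.

**Lemma 1.** *(a) Near $x_0$ there is a smooth solution of $\mathcal H(x,\nabla U)=0$ with a nondegenerate minimum $U(x_0)=0$. The point $x_0$ is a hyperbolic repeller of $Y_+=b+a\nabla U$.*

*(b) Near $\Gamma$ there is a smooth $\ell$ with $\nabla\ell\neq0$, vanishing on the local stable manifold and positive on the firing side, such that*

$$b\cdot\nabla\ell=m\ell,\qquad m=\tfrac12|G^T\nabla\ell|^2 .$$

*The orbit $\Gamma$ is a hyperbolic attractor of $Y_-=b-\ell a\nabla\ell$, and the time average $\mu$ of $m$ on $\Gamma$ is positive.*

*Both functions are analytic if $b$ and $G$ are.*

*Proof.* Linearize the Hamiltonian flow of $\mathcal H$ along $x_0$ or $\Gamma$, at $p=0$:

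$$\dot\xi=Db\,\xi+a\pi,\qquad\dot\pi=-Db^T\pi,\qquad\text{so that}\quad\tfrac d{dt}(\pi\cdot\xi)=|G^T\pi|^2 .$$

The multipliers are those of $b$ and their inverses. Hence the orbits are hyperbolic, within $\{\mathcal H=0\}$ in the periodic case. Their stable and unstable manifolds are Lagrangian, lie in $\{\mathcal H=0\}$, and are as regular as the coefficients.

A tangent vector to the unstable manifold at $x_0$ has $\pi\cdot\xi=\int_{-\infty}^0|G^T\pi|^2dt$. By (A2) this is positive unless $\pi=0$. The manifold is therefore a graph $p=\nabla U$ with $\nabla^2U(x_0)\ge0$. No nonzero vector $(\xi,0)$ is tangent to it, since $x_0$ is stable for $b$. So the Hessian is positive definite.

In the same way, the stable manifold of $\Gamma$ is a graph $p=-\nabla\tilde S$ with $\nabla^2\tilde S\ge0$ on $\Gamma$. The closed form $p\,dx$ is exact here because it vanishes along $\Gamma$. We may take $\tilde S=0$ and $\nabla\tilde S=0$ on the stable manifold of $b$, a two-sided hypersurface. The Hessian does not annihilate the unstable direction of $b$. Hence $\tilde S=\ell^2/2$, and $\mathcal H(x,-\nabla\tilde S)=0$ is the stated equation.

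The fields $Y_\pm$ are the projected Hamiltonian fields. Finally, $e^{-\int m}\nabla\ell$ solves the adjoint equation along $\Gamma$, so $\mu>0$ by (A2). ∎

Fix a small $\eta_0<H/3$ such that $\{U\le3\eta_0\}$ lies within the neighborhood of Lemma 1. Fix a closed ellipsoid $\mathcal K\subset\{U<\eta_0\}$ about $x_0$, on whose boundary $\Sigma$ the field $Y_+$ points strictly outward. The *spike onset* is

$$\tau=\sup\{t<T:X_t\in\mathcal K\}.$$

We also need a box about $\Gamma$. Averaging the squared distance to the local unstable manifold along the flow gives a comparable smooth function $y$ with

$$b\cdot\nabla y\le-cy,\qquad|\nabla y|^2\le Cy.\tag{3.2}$$

For a planar cycle, $y\equiv0$. Let $N=\{|\ell|<\ell_0,\ y<y_0\}$, with first $\ell_0$ and then $y_0$ small. Orbits from the closed face $\partial_+N$, where $\ell=\ell_0$, leave $\bar D$. Orbits from $\partial_-N$, where $\ell=-\ell_0$, converge to $x_0$ in $D$. We write $N'\subset N$ for a sufficiently small open neighborhood of $\Gamma$, forward invariant under $Y_-$.

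## 4. Identification of the firing paths

We use two elementary facts.

**(F1)** Paths of bounded cost on a bounded time interval, started in $\bar D$, have a uniformly convergent subsequence with weakly convergent controls. The cost is lower semicontinuous under this convergence.

**(F2)** The cost of staying for time $t$ in $\bar D$, outside a given neighborhood of $\{x_0\}\cup\Gamma$, tends to infinity with $t$. This follows from (F1) and (A1).

**Lemma 2.** *$S$ is lower semicontinuous, and is continuous at $x_0$. It is positive at points whose orbits converge to $x_0$ in $D$. On $N'$ we have $S=\ell_-^2/2$. Near $x_0$ we have $U+S\ge H$, and*

$$M=\{z\in\Sigma:U(z)+S(z)=H\}$$

*is compact and nonempty.*

*Proof.* By (A2) and the implicit function theorem, any two points close to $x_0$, or close to $\Gamma$, can be joined at small cost. So $S$ is continuous at $x_0$ and on $\Gamma$, where it vanishes. By (3.1), $H>0$. Very cheap paths follow the deterministic orbit for a long time, which gives the positivity.

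By (F2), paths of bounded cost reach $\partial D$ or a given small neighborhood of $\{x_0\}\cup\Gamma$ in bounded time. Applying (F1) up to that time, and the continuity just proved, gives lower semicontinuity.

From $N'$, reaching $\{y=y_0\}$ within $\bar N$ costs at least $c$, since (3.2) gives $\dot y\le C|u|^2$. Also $S\ge c$ on $\partial_-N$. By (3.1), leaving through $\partial_+N$ costs at least $\ell_-^2/2$. This value is approached by following $Y_-$ if $\ell\le0$, and $b$ if $\ell>0$.

The backward orbit of $Y_+$ joins $x_0$ to $x$ at cost $U(x)$, so $U+S\ge H$. Any path from $x_0$ first meets $\Sigma$ at some $z$, having paid at least $U(z)$. So the minimum of $U+S$ on $\Sigma$ is $H$. ∎

**Lemma 3.** *For $z\in M$, the Hamiltonian orbit through $(z,\nabla U(z))$ projects to a curve $\gamma_z$ in $D$, with $\gamma_z(0)=z$. It comes from $x_0$, converges to $\Gamma$ within $\{\ell<0\}$, and is outside $\mathcal K$ for $t>0$. Near each $\gamma_z(t)$, $t\ge0$, the function $S$ is smooth, solves $\mathcal H(x,-\nabla S)=0$, and satisfies $\dot\gamma_z=b-a\nabla S$. It is analytic there if $b$ and $G$ are.*

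*Proof.* Call a path *optimal* if, until it reaches $\partial D$, its cost equals the decrease of $S$. By (F1) and Lemma 2, a minimizing sequence from $z$ has an optimal limit.

Suppose an optimal path $\gamma$ from $z$, with control $u$, is in $N'$ at time $t_1$. Then $(z,u)$ is a local minimum, of value $H$, of

$$\Psi(x,u')=U(x)+\tfrac12\|u'\|_{L^2(0,t_1)}^2+\tfrac12\ell_-\big(x^{u'}(t_1)\big)^2,$$

where $x^{u'}$ is the path from $x$ with control $u'$. The gradient is

$$\nabla\Psi=\big(\nabla U(x)-p(0),\ u'-G^Tp\big),\tag{4.1}$$

where $\dot p=-\partial_x(b+Gu')^Tp$ and $p(t_1)=\ell_-\nabla\ell$. So $u=G^Tp$, and on $[0,t_1]$ the pair $(\gamma,p)$ is the Hamiltonian orbit through $(z,\nabla U(z))$. Since $p(0)\ne0$, also $p(t_1)\neq0$. Hence $\ell(\gamma(t_1))<0$.

Thus $\gamma$ never meets $\Gamma$, and by (A3) it never reaches $\partial D$. It stays away from $x_0$, since $S(\gamma(t))\le S(z)<H$. By (F2) it visits $N'$ at arbitrarily late times. Therefore the optimal path and its control are unique, and the path converges to $\Gamma$. It follows $Y_+$ until $U=3\eta_0$. After that $S\le H-3\eta_0$, which prevents a return to $\{U<3\eta_0\}$.

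Fix $t_0\ge0$ and a large $t_1$. The Hessian of $\Psi$ at $(z,u)$ is nonnegative. If its quadratic form vanishes on $(0,v)$, this vector lies in its kernel. Differentiating (4.1) then gives a solution of the linearized Hamiltonian system with zero initial data, so $v=0$. The Hessian in the control is the identity plus a compact operator, and is therefore coercive. So is its restriction to $L^2(t_0,t_1)$.

For $x$ near $\gamma(t_0)$, consider the cost on $[t_0,t_1]$ plus the terminal value of $\ell^2/2$. By the implicit function theorem it has a unique minimizer in a fixed small ball about $u$, with smooth minimum value $J(x)\ge S(x)$.

Suppose $S(x_j)<J(x_j)$ with $x_j\to\gamma(t_0)$, and choose paths from $x_j$ to $\partial D$ costing less than $J(x_j)$. Any limit, preceded by $\gamma|_{[0,t_0]}$, is optimal from $z$ and so equals $\gamma$. The costs on $[t_0,t_1]$ converge, so the controls converge strongly and eventually lie in the ball. This contradicts the definition of $J$. Hence $S=J$ near $\gamma(t_0)$.

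By the first order conditions, the graph of $-\nabla S$ there is a piece of the Hamiltonian stable manifold of $\Gamma$. This gives the remaining claims. ∎

We call the curves $\gamma_z$, $z\in M$, the *firing paths*. Extend $Y_-$ as $b-a\nabla S$ wherever $S$ is a smooth positive solution of $\mathcal H(x,-\nabla S)=0$. Let $O$ be the open set of points which this field carries into $N'\cap\{\ell<0\}$. Then $M\subset O$. We fix a small neighborhood $\Sigma'$ of $M$ in $\Sigma$, with closure in $O$, and write $\psi_s^\pm$ for the flows of $Y_\pm$.

## 5. The conditional probability of firing

Start the process from $x$ at time $r$. In this Section, *firing* means $T\le t^*$, for a deadline with $2t_\sigma-O(1)\le t^*-r\le5t_\sigma$. Let $q(r,x)$ be its probability. The following rough bounds are proved in the Appendix.

**Lemma 4.** *(a) As $\sigma\to0$ and $x'\to x$, $\limsup\varepsilon\log P_{r,x'}(T\le r+5t_\sigma)\le-S(x)$.*

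*(b) Within time $5t_\sigma$, the following events have exponentially small probability: leaving $N$ through $\{y=y_0\}$ from $N'$, and leaving a given neighborhood of $x_0$ from a sufficiently small one.*

We construct a moving threshold coordinate

$$\Lambda(t,x)=\ell(x)+\sum_{1\le i+j\le J}\varepsilon^j\ell_{ij}(t,x),$$

with $\ell_{ij}$ homogeneous of degree $i$ in $I$, such that on $N$

$$(\partial_t+\mathcal L_t)\Lambda=\tfrac12|G^T\nabla\Lambda|^2\Lambda+O(\sigma^{12}).\tag{5.1}$$

Collecting terms gives $(\partial_t+Y_-\cdot\nabla-m)\ell_{ij}=r_{ij}$, where $r_{ij}$ is determined by terms of lower total degree. We take

$$\ell_{ij}(t,x)=-\int_0^\infty e^{-\int_0^sm(\psi^-_{s'}x)ds'}\,r_{ij}(t+s,\psi^-_sx)\,ds .$$

The exponential is at most $Ce^{-\mu s}$, and derivatives of $\psi_s^-$ grow at most polynomially. So $\ell_{ij}$, $\partial_t\ell_{ij}$ and their space derivatives are $O(\delta^i)$. By (2.1), a large fixed $J$ gives (5.1).

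Equation (5.1) says that $\Lambda(t,X_t)$ is, up to a very small error, a time-changed repelling OU process. Let $\Phi$ be the standard normal distribution function.

**Lemma 5.** *The mean time to leave $N$ is at most $C/\varepsilon$. Uniformly for $x\in N'$,*

$$q(r,x)=(1+o(1))\,\Phi\big(\Lambda(r,x)/\sigma\big).$$

*Proof.* Choose a smooth $m_1$ with $b\cdot\nabla m_1=\mu-m$ on $\Gamma$. If $N$ is small, (5.1) gives $(\partial_t+\mathcal L_t)(\Lambda^2+2\varepsilon m_1)\ge\varepsilon\mu$ on $N$. This proves the first claim. By the Markov property, the exit time $t_N$ exceeds $r+t_\sigma$ with negligible probability.

For $t\le t_N$ put $\Lambda_t=\Lambda(t,X_t)$ and

$$\Theta_t=\tfrac12\int_r^t|G^T\nabla\Lambda|^2ds,\qquad\mathcal M_t=\Lambda_r+\sigma\int_r^te^{-\Theta_s}\,G^T\nabla\Lambda\cdot dB_s .$$

Let $\mathcal M_\infty=\mathcal M_{t_N}+\sigma e^{-\Theta_{t_N}}\mathcal N$, with $\mathcal N$ an independent standard normal variable. The quadratic variation of $\mathcal M$ is $\varepsilon(1-e^{-2\Theta_t})$. So, given the past at time $t$, the variable $\mathcal M_\infty$ is normal with mean $\mathcal M_t$ and variance $\varepsilon e^{-2\Theta_t}$. By (5.1), outside a negligible event,

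$$\mathcal M_t=e^{-\Theta_t}\Lambda_t+O(\sigma^6),\qquad\mathcal M_\infty=e^{-\Theta_{t_N}}(\Lambda_{t_N}+\sigma\mathcal N)+O(\sigma^6).\tag{5.2}$$

By Lemma 4, except with exponentially small probability, the exit is through $\partial_\pm N$, firing occurs exactly when it is through $\partial_+N$, and $|\sigma\mathcal N|<\ell_0/2$. Then firing agrees with $\{\mathcal M_\infty>0\}$ unless $|\mathcal M_\infty|\le C\sigma^6$. The last event has probability $O(\sigma^4)\Phi(\Lambda_r/\sigma)$. If $N'$ is small enough, the exponentially small terms are also $o(\Phi(\Lambda_r/\sigma))$. ∎

Without input this is a probit curve, centered at the unstable cycle, with width proportional to $\sigma$. The same center and scaling were observed in [9] for firing within one cycle.

On compact subsets of $N'\cap\{\ell<0\}$, the normal tail gives $q\sim\hat q$, where

$$\hat q(t,x)=\sigma Z(x)\exp\Big(-\frac{S+S_1+\dots+S_n}\varepsilon\Big),\qquad Z=\frac{e^{-\ell\ell_{01}}}{\sqrt{2\pi}\,|\ell|},$$

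and $S_i(t,x)$ is the part of degree $i$ of $\frac12(\ell+\sum_j\ell_{j0})^2$. With $S_0=S$, the equations for the $\ell_{ij}$ give

$$Y_-\cdot\nabla Z=\tfrac12(a:\nabla^2S)Z,$$

$$(\partial_t+Y_-\cdot\nabla)S_i=-I\,\mathbf e\cdot\nabla S_{i-1}+\tfrac12\sum_{0<j<i}\nabla S_j\cdot a\nabla S_{i-j}.$$

We extend $Z$ and $S_i$ to $O$ by integrating these equations along orbits. Then $(\partial_t+\mathcal L_t)\hat q=o(1)\hat q$ on compact subsets of $O$. Since $S_1=\ell\ell_{10}$ vanishes on $\Gamma$,

$$S_1(t,x)=\int_0^\infty(\mathbf e\cdot\nabla S)(\psi_s^-x)\,I(t+s)\,ds.\tag{5.3}$$

**Lemma 6.** *Uniformly on compact subsets of $O$, $q\sim\hat q$. Conditionally on firing, $X$ converges in probability to the orbit of $Y_-$ on bounded time intervals. If $\varepsilon\le\theta\to0$ and $x\in\mathcal K$ is within $O(\theta)$ of $\Sigma'$, then*

$$P_{r,x}(\tau>r+s\mid\text{firing})\le Ce^{-c(s\wedge1)/\varepsilon},\qquad s\ge C\theta.\tag{5.4}$$

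*Proof.* Choose $t_1$ so large that $\psi^-_{t_1}$ maps the compact set into $N'$. Stop $X$ after time $t_1$, or earlier if it leaves a thin tube about the orbit. Tilt its law by the martingale $\hat q(t,X_t)\exp(-\int(\partial_t+\mathcal L_t)\hat q/\hat q)$. Under the tilted law $\tilde P$ the drift is $Y_-+o(1)$, so leaving the tube has exponentially small probability.

Lemma 4(a) gives $q/\hat q\le e^{o(1)/\varepsilon}$ throughout the tube. Lemma 5 gives $q/\hat q\to1$ at its end. By the strong Markov property, for events $\mathcal B$ of the stopped process,

$$P_{r,x}(\mathcal B,\text{ firing})/\hat q(r,x)=(1+o(1))\tilde P(\mathcal B)+O(e^{-c/\varepsilon}).$$

This proves the first two claims.

Under $\tilde P$, the signed distance to $\Sigma$ starts above $-C\theta$. For a fixed time it has drift at least $c$ and variance rate at most $C\varepsilon$. After that time the tube avoids $\mathcal K$, by Lemma 3. The exponential martingale inequality now gives (5.4) for visits to $\mathcal K$ before $r+t_1$. Later visits have exponentially small conditional probability by Lemmas 4 and 5, because $S>2H/3$ on $\mathcal K$ and $S<H/3$ on $N'$. ∎

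## 6. Construction of the hazard rate

### 6.1. The density during quiescence

For $\rho=e^{-\mathcal U/\varepsilon}$, with summation over repeated indices,

$$\frac{\varepsilon(\mathcal L_t^*-\partial_t)\rho}{\rho}=\partial_t\mathcal U+\mathcal H(x,\nabla\mathcal U)+I\mathbf e\cdot\nabla\mathcal U-\varepsilon\Big[\nabla\cdot(b+I\mathbf e)+\partial_ka_{kl}\,\partial_l\mathcal U+\tfrac12a:\nabla^2\mathcal U\Big]+\tfrac{\varepsilon^2}2\partial_{kl}a_{kl}.$$

We make this independent of $x$, up to $O(\sigma^{14})$, by a finite expansion $\mathcal U=U+\sum\varepsilon^jU_{ij}$. Each term must solve

$$(\partial_t+Y_+\cdot\nabla)U_{ij}=\tilde r_{ij}(t,x)-\tilde r_{ij}(t,x_0),$$

with $\tilde r_{ij}$ determined by earlier terms. We take

$$U_{ij}(t,x)=\int_{-\infty}^0\big[\tilde r_{ij}(t+s,\psi_s^+x)-\tilde r_{ij}(t+s,x_0)\big]ds .$$

These integrals converge exponentially, and obey the same bounds as the $\ell_{ij}$.

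Normalize $\rho_t$ to have mass one on $\mathcal K$. Then $(\mathcal L_t^*-\partial_t)\rho=(c(t)+O(\sigma^{12}))\rho$ for some function $c(t)$. Integrating over $\mathcal K$ leaves only exponentially small boundary terms on the left. Hence

$$(\mathcal L_t^*-\partial_t)\rho=O(\sigma^{12})\rho.\tag{6.1}$$

Laplace's method for the normalization gives

$$\rho_t(x)\sim\sigma^{-d}K(x)\exp\Big(-\frac{U+U_1+\dots+U_n}\varepsilon\Big),\qquad K=\frac{\sqrt{\det\nabla^2U(x_0)}}{(2\pi)^{d/2}}\,e^{-U_{01}} .$$

Here $U_i$ is $U_{i0}$ minus the term of degree $i$ in the Taylor expansion of $\min_x(U+\sum_jU_{j0})$. That expansion starts at degree two, so

$$U_1(t,x)=-\int_{-\infty}^0(\mathbf e\cdot\nabla U)(\psi_s^+x)\,I(t+s)\,ds.\tag{6.2}$$

### 6.2. The hazard

For $z\in\Sigma'$ put $F_i(t,z)=-(U_i+S_i)(t,z)$. This is a homogeneous polynomial functional of degree $i$ of the shifted input $I(t+\cdot)$, and it does not involve $\sigma$. By (5.3) and (6.2),

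$$F_1(t,z)=\int_{\mathbb R}k_z(s)I(t+s)\,ds,\qquad k_z(s)=\begin{cases}(\mathbf e\cdot\nabla U)(\psi_s^+z),&s<0,\\-(\mathbf e\cdot\nabla S)(\psi_s^-z),&s\ge0.\end{cases}$$

Let $\mathbf n$ be the outer normal to $\Sigma$, let $A=KZ\,Y_+\cdot\mathbf n>0$, and define

$$\lambda(t)=\sigma^{1-d}\int_{\Sigma'}A(z)\exp\Big(\frac{-U(z)-S(z)+F_1(t,z)+\dots+F_n(t,z)}{\sigma^2}\Big)dz.\tag{6.3}$$

**Theorem 1.** *Assume (A1)–(A3), and let $\Delta_0(\sigma)\le1$ satisfy $\sigma^2=o(\Delta_0)$. As $\sigma\to0$, uniformly over inputs satisfying (2.1), over $t\ge\sigma^{-6}$ and over $\Delta_0\le\Delta\le1$,*

$$P(t<\tau\le t+\Delta\mid\tau>t)=(1+o(1))\int_t^{t+\Delta}\lambda(r)\,dr.\tag{6.4}$$

*Moreover, uniformly over these inputs and all $t\ge0$,*

$$P(T>t)=(1+o(1))\exp\Big(-(1+o(1))\int_0^t\lambda(r)\,dr\Big).$$

The proof needs one more fact, established in the Appendix. Let $X^*$ be the process which is reset to $x_0$ whenever it reaches $\partial D$.

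**Lemma 7.** *From any starting point, the probability of avoiding both $\mathcal K$ and $\partial D$ for time $t_\sigma$ is negligible. So is the total variation distance, after time $t_\sigma$, between the laws of $X^*$ from any two starting points.*

*Proof of Theorem 1.* Put $W=(t,t+\Delta]$, $r_0=t-t_\sigma$ and $t^*=t+3t_\sigma$. Let $\mathcal A\subset\{\tau\in W\}$ be any event determined by $\tau$ and the path after $\tau$, and let $g_r(x)=P_{r,x}(\mathcal A)$. By Lemma 7, $\mathcal A$ implies $T\le t^*$, up to a negligible event.

Choose $\theta$ with $\varepsilon\ll\theta\ll\min(\Delta_0,\varepsilon/\delta)$. Since $F_i$ and $\partial_tF_i$ are $O(\delta)$,

$$\lambda=e^{-(H+o(1))/\varepsilon},\qquad\Big|\log\frac{\lambda(r)}{\lambda(r')}\Big|\le\frac{C\delta}\varepsilon\,(|r-r'|\wedge1).\tag{6.5}$$

In particular, $\theta\lambda(t)$ and $\theta\lambda(t+\Delta)$ are $o(\int_W\lambda)$.

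*Step 1: a flux identity.* Let $\chi$ be a smooth cutoff in $\mathcal K$, increasing from 0 at distance $\theta$ from $\Sigma$ to 1 at distance $2\theta$, with $k$th derivatives $O(\theta^{-k})$. Call the region between these distances the collar. For $\nu_r=\chi\rho_r$, equation (6.1) and $\varepsilon\ll\theta$ give

$$(\mathcal L_r^*-\partial_r)\nu_r=O(\sigma^{12})\nu_r+\rho_r\big(\xi+o(\theta^{-1})1_{\rm collar}\big),\qquad\xi=-Y_+\cdot\nabla\chi\ge0 .$$

We claim that for $r\le t+\Delta$,

$$\int\nu_rg_r\,dx=\int_r^{t+\Delta}\!\!\int g_{s}\,(\mathcal L_{s}^*-\partial_{s})\nu_{s}\,dx\,ds.\tag{6.6}$$

From the interior of $\mathcal K$, onset cannot precede the first visit to $\Sigma$. So $g_{t+\Delta}=0$ there. For the same reason $g_r=P_{r,r+h}g_{r+h}+o(h)$ on the support of $\chi$, where $P_{r,s}$ is the transition kernel without killing and $\sigma$ is fixed. A smooth compactly supported density satisfies

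$$\nu P_{r,r+h}=\nu+\int_r^{r+h}(\mathcal L_s^*\nu)P_{s,r+h}\,ds .$$

Using this twice gives $\nu P_{r,r+h}=\nu+h\mathcal L_r^*\nu+o(h)$ in total variation. Thus the left side of (6.6) is Lipschitz, with the asserted derivative. No regularity of $g$ is needed.

*Step 2: evaluation of the flux.* By Lemmas 2 and 4, the part of the collar away from $M$ contributes $O(e^{-(H+c)/\varepsilon})$ to (6.6). Near $M$, use coordinates along the field $Y=\frac12(Y_++Y_-)$. It is transversal to $\Sigma'$, because it equals $Y_+$ on $M$. It also satisfies

$$Y\cdot\nabla(U+S)=\mathcal H(x,\nabla U)-\mathcal H(x,-\nabla S)=0 .$$

So $U+S$ is constant along its orbits across the collar, while the input terms change by $O(\delta\theta)=o(\varepsilon)$. Lemma 6 therefore gives

$$\int\rho_r\,q(r,\cdot)\,\big(\xi+o(\theta^{-1})1_{\rm collar}\big)dx=(1+o(1))\lambda(r).$$

By (5.4) and (6.5), times $r<t-C\theta$ contribute at most

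$$C\lambda(t)\int_0^{t_\sigma}e^{-(c-C\delta)(s\wedge1)/\varepsilon}ds=O(\varepsilon)\lambda(t).$$

Times within $C\theta$ of an endpoint of $W$ contribute $o(\int_W\lambda)$. The term $O(\sigma^{12})\nu_r$ is absorbed by Gronwall's inequality, since $\sigma^{12}t_\sigma\to0$. Uniformly in $\mathcal A$, we obtain

$$\int\nu_{r_0}g_{r_0}dx=\int_W\!\int\xi\rho_r\,q(r,x)\,P_{r,x}(\mathcal A\mid\text{firing})\,dx\,dr+o\Big(\int_W\lambda\Big).\tag{6.7}$$

For $\mathcal A=\{\tau\in W\}$, (5.4) shows that the right side is $(1+o(1))\int_W\lambda$.

*Step 3: forgetting the initial state.* Put $g_r^*(x)=E_{r,x}\,g_t(X_t^*)$. By Lemma 7, $g^*_{r_0}$ equals a constant $c^*$ up to a negligible error. Also,

$$g^*_{r_0}(x)=g_{r_0}(x)+E_{r_0,x}\big[g^*_T(x_0);\,T\le t\big].$$

By Lemma 4, $g_r^*(x_0)\le e^{-(H-o(1))/\varepsilon}$ for $r_0\le r\le t$, and $P_{r_0,x}(T\le t)$ is exponentially small on $\mathcal K$. So, up to errors $O(e^{-(H+c)/\varepsilon})$, we have $g_{r_0}\le c^*$ everywhere and $g_{r_0}=c^*$ on $\mathcal K$.

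Next let $\pi_r=P(X_r\in\operatorname{int}\mathcal K\mid T>r)$. By Lemma 4(b), $1-\pi_r$ is exponentially small for $r\le t_\sigma$. From any point, the probability of surviving for time $t_\sigma$ and ending outside $\operatorname{int}\mathcal K$ is exponentially small, by Lemmas 4(b) and 7. From $\mathcal K$, survival has probability tending to one. Thus $\pi_r\ge\frac12$ implies that $1-\pi_{r+t_\sigma}$ is exponentially small. By induction, $\pi_r\to1$ uniformly in $r\geq0$.

It follows that $P(\tau>t)\sim P(T>t)\sim P(T>r_0)$. Since $P(\mathcal A)=E[g_{r_0}(X_{r_0});T>r_0]$, the probability $P(\mathcal A\mid\tau>t)$ is also given by the right side of (6.7). This proves (6.4).

Multiplying over consecutive windows gives the survival function. Times before $t_\sigma+1$ contribute $o(1)$ to both the firing probability and $\int\lambda$. ∎

We call a firing path *nondegenerate* if the Hessian $\nabla_\Sigma^2(U+S)$ along $\Sigma$ is positive definite where the path crosses $\Sigma$.

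**Corollary 1.** *Assume (A1)–(A3). If there is a single firing path $\gamma_z$, it is nondegenerate, and $\delta=o(\sigma)$, then Theorem 1 holds with*

$$\lambda(t)=\kappa\exp\Big(\frac1{\sigma^2}\int_{\mathbb R}k_z(s)I(t+s)\,ds\Big),\qquad\kappa=\frac{(2\pi)^{(d-1)/2}A(z)}{\sqrt{\det\nabla^2_\Sigma(U+S)(z)}}\;e^{-H/\sigma^2}.\tag{6.8}$$

*If there are finitely many firing paths, degenerate or not, and $\delta=O(\sigma^2)$, it holds with a finite sum of such exponentials, whose weights do not depend on the input.*

*Proof.* Take $n=1$, and note that $|F_1(t,z')-F_1(t,z)|\le C\delta|z'-z|$. In the first case, rescale $z'-z$ by $\sigma$ in (6.3) and use dominated convergence. In the second, the functions $F_1/\sigma^2$ are bounded and equicontinuous, and the integral concentrates on $M$. ∎

For the ML, $k_z$ is the voltage component of the momentum along the firing path, divided by $C_m$. It decays exponentially in both directions. For the parameters of [9], its remote past is governed by the damped rotation studied there. Its values at $s>0$ account for input which arrives after onset and helps decide whether the attempt succeeds. The constant $\kappa$ has no factor periodic in $\log\sigma$ of the kind predicted in [14].

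## 7. The latency from onset to spike

Suppose there is a single firing path $\gamma$. Parametrize the threshold orbit so that $\gamma(t)-\Gamma(t)\to0$ as $t\to\infty$, and put

$$\vartheta(t)=\int_0^tm(\Gamma(s))\,ds,\qquad a_*=\lim_{t\to\infty}|\ell(\gamma(t))|\,e^{\vartheta(t)} .$$

The limit exists and is positive because $Y_-\cdot\nabla\ell=-m\ell$. For $r>0$, let $\zeta_r$ be the orbit of $b$ on the firing branch with

$$\zeta_r(t)-\Gamma(t)\to0,\qquad\ell(\zeta_r(t))\sim re^{\vartheta(t)}/a_*\qquad(t\to-\infty).$$

Let $L(r)$ be its exit time from $D$. If $P$ is a period of $\Gamma$, then $L(re^{-\mu P})=L(r)+P$.

Our crossing condition is that, for almost every $r$, the exit times of $\zeta_r$ from $D$ and from $\bar D$ agree. It holds for the bistable ML: these orbits exit on $v=0$, where the flow has at most one point of tangency.

**Theorem 2.** *Assume (A1)–(A3), a single firing path, and the crossing condition. Let $\mathcal E$ be a standard exponential variable. Uniformly as in (6.4), the Lévy-Prokhorov distance between the law of $T-\tau$ given $t<\tau\le t+\Delta$ and the law of $L(\sigma^2\mathcal E)$ tends to zero.*

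Thus the latency is $(2/\mu)\log(1/\sigma)$ plus a tight random term, whose law is asymptotically the same for every input. When $\Gamma$ is a saddle point, this term has the Gumbel form known from [2].

*Proof.* By (6.7) and Step 3, it suffices to start in the collar close to $\gamma(0)$ and condition on firing. Take the starting time to be 0. By Lemma 6, $\tau\to0$, and $X$ follows $\gamma$ up to a fixed time $t_1$ with $\gamma(t_1)\in N'$.

From time $t_1$ use the notation of Lemma 5. We may condition on $\mathcal M_\infty>0$ instead of on firing. Then $\mathcal E_\sigma=|\Lambda_{t_1}|\mathcal M_\infty/\varepsilon$ converges to $\mathcal E$ in total variation. By (5.2), $e^{\Theta_{t_N}}$ is of order $1/\varepsilon$ in probability.

The conditioning is the Doob transform by $\Phi(e^{\Theta_t}\mathcal M_t/\sigma)$. Since $\Phi'(s)/\Phi(s)-s_-$ is bounded, it adds $\ell_-a\nabla\ell+O(\sigma+\delta)$ to the drift. Put $\beta=\sqrt\sigma+\delta$. With probability tending to one, on each unit interval before $t_N$ the process solves

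$$\dot x=b+\ell_-a\nabla\ell$$

up to an error $O(\beta)$. For this equation, $\dot\ell=m|\ell|$. Over one period, therefore, $\Theta$ increases by at least a positive constant, $\ell_-$ contracts, $\ell_+$ expands, and $\sqrt y$ contracts up to $O(\ell_-)$. It follows that $t_N$ is of order $\log(1/\sigma)$, and that along $X$

$$\ell_-+\sqrt y\le C(e^{-ct}+\beta),\qquad\ell_+\le C(e^{-c(t_N-t)}+\beta).$$

Fix a large $t_2$ and put $t_3=t_N-t_2$. The integral of the distance to $\Gamma$ over $[t_2,t_3]$ is at most $\eta=Ce^{-ct_2}+o(1)$. If $\Gamma$ is a cycle, the phase has speed $1+O(\text{distance})$. In either case,

$$|X_{t_3}-\Gamma(t_3)|=O(\eta),\qquad\Theta_{t_3}-\Theta_{t_2}=\vartheta(t_3)-\vartheta(t_2)+O(\eta),$$

where for a cycle we use the phase as the integration variable. Also $e^{\Theta_{t_2}}\sim|\Lambda_{t_1}|/|\ell(\gamma(t_2))|$, and $\ell(X_{t_3})\sim e^{\Theta_{t_3}}\mathcal M_\infty$ by (5.2). Together these give

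$$\ell(X_{t_3})=(1+O(\eta))\,\varepsilon\mathcal E_\sigma\,e^{\vartheta(t_3)}/a_* .$$

Since $y(X_{t_3})\to0$, the process now follows an orbit $\zeta_r$ with $r=(1+O(\eta))\varepsilon\mathcal E_\sigma$, shifted in time by $O(\eta)$. By periodicity, only a compact range of $r$ need be considered. By the crossing condition, the exit time is continuous at almost every $\zeta_r$. Let $\sigma\to0$ and then $t_2\to\infty$. ∎

## 8. Comparison with the leaky integrate-and-fire model

Suppose $E>0$ solves $\mathcal H(x,\nabla E)=0$, and put $R=\sqrt E$. Without input, and with the clock $ds=|G^T\nabla R|^2dt$, Itô's formula gives

$$dR=-R\,ds+\sigma\,d\tilde B_s+\tfrac{\sigma^2}2(a:\nabla^2R)\,dt$$

for a Brownian motion $\tilde B$. This is a leaky integrator, up to the Itô term, which in the radial OU model of [9] is $\sigma^2ds/2R$. By Lemma 1 such an amplitude always exists near rest. The question is whether it reaches the threshold.

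Let $d=2$, and let $\Gamma$ be a cycle bounding a disc $\mathcal D\subset D$ whose interior is attracted to $x_0$. We say that the neuron *embeds a LIF up to threshold* if $\mathcal H(x,\nabla E)=0$ has a smooth solution on $\bar{\mathcal D}$ with $E(x_0)=0$ and $E>0$ elsewhere.

**Theorem 3.** *Assume (A1)–(A3) in this planar setting.*

*(a) The neuron embeds a LIF up to threshold if and only if $M=\Sigma$.*

*(b) If $b$ and $G$ are analytic, as in the ML, then either $M=\Sigma$ or there are finitely many firing paths.*

*(c) There is a smooth compactly supported $\varphi\ge0$ such that, for every $\eta>0$, the neuron with noise coefficient $e^{-\eta\varphi}G$ satisfies (A1)–(A3) and has a single, nondegenerate firing path.*

*Proof.* (a) Suppose $M=\Sigma$. The union of the firing paths is open, being swept out by a flow from a transversal curve. It is closed in the punctured open disc, because the paths converge to $x_0$ and to $\Gamma$ uniformly in $z\in\Sigma$. So it is the whole punctured disc. Put $E=H-S$. This equals $U$ on $\mathcal K$ and $H-\ell^2/2$ near $\Gamma$. By Lemma 3 it is a smooth positive solution in between.

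Conversely, let $E$ be given. Since $b\cdot\nabla E=-\frac12|G^T\nabla E|^2$, the function $E$ is a constant $E_\Gamma$ on $\Gamma$, and $G^T\nabla E=0$ there. So $\bar{\mathcal D}$ is invariant under $b+a\nabla E$, along which $E$ is nondecreasing. On a limit set of this field $E$ is constant, so $G^T\nabla E=0$ and the set is invariant under $b$. It must be $\{x_0\}$ or $\Gamma$.

From a point of the punctured open disc the forward limit is therefore $\Gamma$, and (3.1) gives $S=E_\Gamma-E$. In particular $H=E_\Gamma$, and $E<H$ at that point. The backward limit is then $x_0$, which gives $U\le E$ on $\Sigma$. Hence $U+S\le H$ on $\Sigma$.

(b) By Lemma 3, $U+S$ is analytic near $M$. The set of accumulation points of $M$ is therefore open and closed in the circle $\Sigma$.

(c) Choose a firing path $\gamma_z$. Let $\varphi$ be supported in the shell $\{\eta_0\le U\le2\eta_0\}$, vanish on $\gamma_z$, and satisfy $\varphi\ge c\operatorname{dist}(\cdot,\gamma_z)^2$ locally in the open shell. A path with new control $\tilde u$ costs

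$$\tfrac12\int(1-e^{-2\eta\varphi})|\tilde u|^2dt\tag{8.1}$$

more than before. The cost of $\gamma_z$ is unchanged, so $H$ and (A1)–(A3) are preserved. Every other firing path is disjoint from $\gamma_z$ in the shell and pays a positive cost there. So only $\gamma_z$ remains.

For $z'\in\Sigma$ near $z$, Lemma 3 shows that the new optimal path is an orbit of a smooth field transversal to $\Sigma$. It crosses the shell at distance at least $c|z'-z|$ from $\gamma_z$. By (8.1), the new value of $U+S$ at $z'$ is at least $H+c|z'-z|^2$. ∎

The two cases respond differently to a stimulus. With one nondegenerate firing path the hazard is (6.8). With an embedded LIF, (6.3) averages over a circle of filters. For example, let the model and $\mathcal K$ be rotation invariant, let $\mathbf e$ be constant, and let $\delta=o(\sigma)$. Then $k_z=\operatorname{Re}(e^{i\arg z}k)$ for one complex filter $k$. The hazard is proportional to the modified Bessel function of order zero, evaluated at $\sigma^{-2}|\int k(s)I(t+s)ds|$. It depends on an amplitude alone, as does the firing rule of [9].

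## 8. Discussion

For weak noise and weak input, an exponential soft threshold follows from the conductance-based equations. When there is a single nondegenerate firing path and the input is $o(\sigma)$, the neuron is a GLM. Its filter is the momentum along that path, and its gain is proportional to the number of channels. Larger inputs add the higher order terms in (6.3). Unlike the hazard in [9], ours is a function of the input alone, the channel noise having been integrated out.

The results are asymptotic and concern rare firing. The simulations in [9] at $\sigma=0.05$ fire after a few subthreshold cycles, and we make no claim of accuracy there. Given the bistable phase portrait, Theorems 1 and 3 apply to the ML of [9]. We have not determined how many firing paths it has at those parameter values. This requires computing the minima of $U+S$ on $\Sigma$.

Like [9], we start the neuron at rest and stop at the first spike. The return to rest after a burst is a different problem, because a weak input also changes the distribution of the phase on the stable cycle. Solving it would supply the spike history term of the GLM.

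## Appendix A. Rough estimates

*Proof of Lemma 4.* We use the Freidlin-Wentzell upper bound for bounded Lipschitz, possibly degenerate, coefficients [8, Section 5.6]. For a closed set of trajectories on a bounded interval and a compact set of starting points, it bounds $\limsup\varepsilon\log\sup P$ by minus the least cost. A drift perturbation tending uniformly to zero gives an exponentially equivalent process [8, Lemma 5.6.18], so the bound is uniform in the input.

Fix a small $\eta>0$. Choose open neighborhoods $N_0$ of $x_0$ and $N_1$ of $\Gamma$, on whose closures $S$ is within $\eta$ of $H$ and of 0, respectively. Put $F=\bar N_1\cup\partial D$ and $Q=\bar D\setminus(N_0\cup N_1)$. By (F2), choose $t_1$ so that staying in $Q$ for time $t_1$ costs more than $1/\eta$.

From $\bar N_0$, consider the event of reaching $F$ within time $t_1+1$, or spending $[1,t_1+1]$ in $Q$. Its probability is at most $e^{-(H-3\eta)/\varepsilon}$. If $X$ passes from $\bar N_0$ to $F$, this event occurs after the first visit to $\bar N_0$ in the unit interval that contains the last visit. There are $O(t_\sigma)$ such intervals. So the passage has probability at most $Ct_\sigma e^{-(H-3\eta)/\varepsilon}$.

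Within time $t_1$, a path from $x$ does one of three things. It reaches $F$, at cost at least $S(x)-\eta$. Or it reaches $\bar N_0$, at cost at least $S(x)-H-\eta$. Or it stays in $Q$. The strong Markov property and $\eta\to0$ give (a).

For (b), (3.2) gives $\mathcal L_te^{c_1y/\varepsilon}\le e^{o(1)/\varepsilon}$ for a small $c_1>0$. Dynkin's formula and Markov's inequality then show that a rise of $y$ from below $y_0/2$ to $y_0$, in polynomial time, has exponentially small probability. The same argument applies to a quadratic Lyapunov function at $x_0$. ∎

*Proof of Lemma 7.* By (A1) and compactness, with probability tending to one the process reaches $\partial D$, $N'$ or a small neighborhood of $x_0$ in bounded time. From $N'$ it reaches $\partial_\pm N$ within time $C/\varepsilon$ with probability at least $\frac12$, by Lemmas 4(b) and 5. Hence, from any point, it reaches $\partial D$ or a small neighborhood of $x_0$ within time $C/\varepsilon$ with probability at least $c$. Iteration proves the first claim.

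Let $\bar x$ solve the noiseless equation with input, started at $x_0$. The drift is a contraction near $x_0$ in a suitable Euclidean norm. So, with probability at least $c$, $X^*$ is within $C\sigma$ of $\bar x$ after the fixed time $2C/\varepsilon$.

Start at $\bar x(r)+\sigma\zeta$, with $\zeta\to\zeta_0$. By the usual moment estimates for an SDE and its derivative, $(X_{r+1}-\bar x(r+1))/\sigma$ converges in every Malliavin-Sobolev space $\mathbb D^{1,p}$ to the solution of the linearized equation. This limit is a nondegenerate Gaussian vector, by (A2). Convergence in these spaces to a vector with almost surely invertible Malliavin matrix implies convergence in total variation [1]. A reset during this unit of time has probability tending to zero.

Thus any two laws of $X^*$ overlap by at least $c$ after time $C'/\varepsilon$. After time $t_\sigma=\varepsilon^{-3}$, their distance is at most $Ce^{-c/\varepsilon^2}$. ∎
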